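# Polynomial Mixing Times From Counting First Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemer et al. assert that every scalable MDP has a polynomial mixing time, meaning that its dynamics multiply the lower bound on regret by a power of the number of states. We prove this theorem in a few lines, using only the fact that a trajectory reaches at most one new state per step. The proof adds no hypothesis and raises the exponent from $1/(6n)$, for a family with $n$ parameters, to $1/2$. We also check directly that the regret bound appearing in the definition is valid. The original argument passes through a separate claim about the total variation mixing time. We show that this claim is false for general scalable MDPs, and we recover it under explicit additional conditions.

## 1 Introduction

Continual reinforcement learning (RL) methods are tested on small environments and intended for large ones, so it matters how difficulty grows with size. Riemer et al. [1] study this question for families that they call *scalable MDPs*. Their main theorem says that every such family has a *polynomial mixing time*, a property they define through regret.

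Their proof ends with a lower bound on $D^{\pi^*}$, the largest expected hitting time under the optimal policy. It gets there through residence times, the bottleneck ratio theorem, a first-order expansion of the steady-state distribution, a volume-to-surface estimate, and a comparison of mixing time with diameter. We observe that $D^{\pi^*}$ can be bounded directly, with none of these steps.

Our contributions are as follows:

1. **A Counting Proof:** Theorem 1 is the main theorem of [1] with a better exponent. Its proof is one inequality along a trajectory, followed by an expectation.
2. **Validity of the Regret Bound:** The definition of polynomial mixing refers to a regret bound that [1] takes from the literature. Proposition 1 proves that bound from scratch. This is a supplement, and Theorem 1 does not use it.
3. **Total Variation Mixing:** Proposition 2 gives a scalable MDP that mixes exactly in two steps, so the theorem cannot be read as a statement about total variation. Proposition 3 gives two conditions under which such a statement does hold.

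Appendix A discusses earlier work, and Appendix B contains the proofs. No result of [1] is used as a lemma.

## 2 Formalizing The Setting

### 2.1 Average Reward RL

Let $\mathcal M=\langle\mathcal S,\mathcal A,T,R\rangle$ be a finite MDP with rewards normalized to $[0,1]$. We keep the standing assumption of [1].

**Assumption 1.** *Each stationary policy induces an aperiodic chain with one recurrent class, and this class is the same for all policies.*

Each stationary policy $\pi$ then has a steady-state distribution $\mu^\pi$ and a reward rate $\rho(\pi)$. Let $\pi^*$ maximize $\rho$. The regret of a learner over $H$ steps is
$$\mathrm{Regret}(H)=H\rho(\pi^*)-\mathbb E\sum_{t=0}^{H-1}R(s_t,a_t).$$

### 2.2 Diameters And Mixing

Let $t^\pi_{\rm hit}(s|s_0)$ be the first time $t\ge0$ at which the chain started from $s_0$ is at $s$, or $\infty$ if there is no such time. The diameters are defined in [1, Section 2.1] by
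$$D^\pi=\max_{s_0,s\in\mathcal S}\mathbb E_\pi\big[t^\pi_{\rm hit}(s|s_0)\big],\qquad D^*=\min_\pi D^\pi. \tag{1}$$

Two other quantities share this name. One is the diameter of the transition graph, which [1] informally identifies with $D^\pi$. The other is the diameter $D_{\rm JOA}$ of Jaksch, Ortner and Auer [2], which allows a different policy for each target. We use definition (1) throughout and return to the other two in Section 5.

The total variation mixing time $t^\pi_{\rm mix}(\epsilon)$ is the least $t$ such that, from every start, the law of $s_t$ is within total variation distance $\epsilon$ of $\mu^\pi$.

## 3 Scalable MDPs

A *proportional scaling* $\sigma$ moves the parameter vector of an MDP along a ray $\boldsymbol q_\nu=\boldsymbol q_0+\nu\Delta\boldsymbol q$ in $\mathbb R^n$. A *region* $\mathcal R$ is a connected set of states. Its *boundary* $\partial\mathcal R$ consists of the states of $\mathcal R$ from which the chain can leave $\mathcal R$ in one step.

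**Definition 1** ([1, Definition 1]). *A **scalable MDP** is a proportionally scaled family $\mathbb C_\sigma=\{\mathcal M_\nu\}$ with $|\mathcal S|\to\infty$ that has regions $\mathcal R_\nu$ satisfying $\mu^{\pi^*}(\partial\mathcal R_\nu)<\mu^{\pi^*}(\mathcal R_\nu)$, both at $\nu=0$ and as $\nu\to\infty$.*

## 4 Polynomial Mixing Times

Riemer et al. measure the intrinsic difficulty of an environment by the regret lower bound
$$\Omega\Big(\sqrt{D^{\pi^*}}\cdot\sqrt{|\mathcal S||\mathcal A|H}\Big), \tag{2}$$
or by the same expression with $D^*$. The second factor is their baseline, and the first is the contribution of the dynamics.

**Definition 2** ([1, Definition 2]). *A family of MDPs has a **polynomial mixing time** if, for some $k>0$, the factor that the dynamics contribute to the regret lower bound (2) is $\Omega(|\mathcal S|^k)$ as $|\mathcal S|\to\infty$.*

A trajectory needs at least $j-1$ steps to see $j$ different states, whatever the geometry of the environment. This already forces the factor to be large.

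**Theorem 1.** *In every finite MDP,*
$$D^{\pi^*}\ \ge\ D^*\ \ge\ \frac{|\mathcal S|-1}{2}.$$
*Consequently, every scalable MDP has a polynomial mixing time, with $k=1/2$.*

For comparison, the argument in [1] concludes with $D^{\pi^*}\in\Omega(|\mathcal S|^{1/(3n)})$, which corresponds to $k=1/(6n)$.

The bound (2) is a worst-case statement over MDPs with given parameters. It cannot concern one known MDP, where a learner could simply follow $\pi^*$. We verify it in this worst-case sense.

**Proposition 1.** *Let $N\ge33$, $A\ge2$, $(N-1)/2\le D<\infty$ and $H\ge DNA$. For every learner there are an MDP satisfying Assumption 1, with at most $N$ states, $A$ actions and $D^{\pi^*}\le D$, and a starting state such that*
$$\mathrm{Regret}(H)\ge\tfrac1{512}\sqrt{DNAH}.$$

Now take any member of a scalable family with $|\mathcal S|\ge33$ and $|\mathcal A|\ge2$, and consider all MDPs whose three parameters $|\mathcal S|,|\mathcal A|,D^{\pi^*}$ are at most its own. By Theorem 1, this class contains the instances of Proposition 1 with $D=(|\mathcal S|-1)/2$. Its minimax regret is therefore $\Omega\big(|\mathcal S|^{1/2}\sqrt{|\mathcal S||\mathcal A|H}\big)$ for $H\ge|\mathcal S|^2|\mathcal A|$.

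## 5 Total Variation Mixing During Scaling

On the way to its diameter bound, [1] claims that $t^{\pi^*}_{\rm mix}(\epsilon)\in\Omega(|\mathcal S|^{1/n})$ for every scalable MDP. The theorem is also summarized informally in those terms there. We do not prove this claim, because it is false under Definition 1.

**Example 1** (Two-Symbol Memory). For $\nu=0,1,2,\dots$, put $L=1+\nu$, $\mathcal A=\{0,\dots,L\}$ and $\mathcal S=\{0,\dots,L\}^2$. Action $a$ earns reward $\mathbf 1\{a=0\}$ and moves $(x,y)$ to $(y,z)$. The new symbol $z$ is set to $a$ with probability $1/4$, is set to $0$ with probability $1/4$, and is otherwise uniform on $\{1,\dots,L\}$.

**Proposition 2.** *Example 1 is a scalable MDP satisfying Assumption 1. It has $t^{\pi^*}_{\rm mix}(\epsilon)\le2$ for all $\epsilon>0$, graph diameter at most $2$, $D_{\rm JOA}\le32$, and $D^{\pi^*}\le8|\mathcal S|$.*

Theorem 1 would thus fail with the total variation mixing time, or either of the other two diameters, in place of (1). The last bound also shows that $k=1/2$ is the best exponent valid for all scalable MDPs.

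**Where The Earlier Argument Breaks:** The proof in [1] bounds $\mu^{\pi^*}(\mathcal R_\nu)/\mu^{\pi^*}(\partial\mathcal R_\nu)$ from below by a ratio of cardinalities, applying an expansion at $\nu=0$ as $\nu\to\infty$. For our region in Example 1, the ratio of cardinalities grows linearly while the ratio of masses stays at $2$.

The claim can be repaired by assuming either local movement or a boundary of small mass.

**Proposition 3.** *Fix a stationary policy $\pi$ and $0<\epsilon<1$.*

*(a) Suppose there are disjoint nonempty sets of states $\mathcal L_1,\dots,\mathcal L_w$ such that, for $1<j<w$, every transition from $\mathcal L_j$ ends in $\mathcal L_{j-1}\cup\mathcal L_j\cup\mathcal L_{j+1}$. Then, with $r=\lfloor1/(1-\epsilon)\rfloor+1$,*
$$t^\pi_{\rm mix}(\epsilon)>\tfrac12\left(w/r-1\right).$$

*(b) Every region with $\mu^\pi(\partial\mathcal R)>0$ satisfies*
$$t^\pi_{\rm mix}(\epsilon)\ge\big(1-\epsilon-\mu^\pi(\mathcal R)\big)\,\frac{\mu^\pi(\mathcal R)}{\mu^\pi(\partial\mathcal R)}.$$

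The geometric picture in [1] is a ball of radius $\nu$ inside a state space of size $O(\nu^n)$. If this is a lattice ball in which steps have bounded length, its concentric shells provide $w\in\Omega(\nu)$ layers. Part (a) then gives $t^\pi_{\rm mix}(\epsilon)\in\Omega(|\mathcal S|^{1/n})$ with no information about $\mu^\pi$. Part (b) gives the same rate if the mass ratio is $\Omega(\nu)$ and $\mu^\pi(\mathcal R_\nu)$ stays below $1-\epsilon$ by a fixed margin.

## 6 Implications For Continual RL

The proof of Theorem 1 uses nothing about scalability except that $|\mathcal S|\to\infty$. Polynomial mixing in the sense of Definition 2 therefore holds for every growing family, and does not by itself distinguish hard environments from easy ones. Conclusions that need slow convergence to the steady state, such as those about myopic policy evaluation, require further structure of the kind in Proposition 3. Passive task switching has this structure when the task duration grows, since the values of the task clock form layers.

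## A Connections To Literature On Markov Chains And Regret

**Scalable MDPs:** The definitions and the theorem's assertion about scalable MDPs are from [1], whose argument is the only earlier one we know. Subsequent work [9] relates mixing times to the context length of a policy.

**Hitting Times:** The linear lower bound on hitting times is classical, and we regard the counting argument as folklore. The same bound follows from the known lower bound on Kemeny's constant [4, 5], and Kac's return time formula improves it by a factor of two. In RL, the related parameter $\max_{\pi,s}1/\mu^\pi(s)\ge|\mathcal S|$ appears in [6]. Our contribution is to notice that this elementary fact proves the theorem of [1].

**Regret Bounds:** Proposition 1 adapts the slowly switching two-state construction of [2] and the change-of-measure argument of [7]. In the hard instance of [2], the optimal policy settles in one two-state component, so $D^{\pi^*}$ is infinite. We resample the component at every step to keep it finite. Upper bounds in terms of mixing times are given in [8].

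**Total Variation:** Example 1 is a weighted version of the familiar shift chain on a de Bruijn graph. The two parts of Proposition 3 are variants of the standard diameter and bottleneck bounds [3, Chapter 7].

## B Detailed Proofs

### B.1 Proof of Theorem 1

**Theorem 1.** *In every finite MDP, $D^{\pi^*}\ge D^*\ge(|\mathcal S|-1)/2$. Consequently, every scalable MDP has a polynomial mixing time, with $k=1/2$.*

**Proof Sketch:** Add up the times of first visits along one trajectory.

**Proof.** Write $N=|\mathcal S|$, and fix a policy $\pi$ and a start $s_0$. A trajectory occupies one state at a time, so its finite hitting times are distinct nonnegative integers. Hence, on every trajectory,
$$\sum_{s\in\mathcal S}t^\pi_{\rm hit}(s|s_0)\ \ge\ 0+1+\dots+(N-1)=\frac{N(N-1)}2 .$$
This also holds if a hitting time is infinite. By (1), the left side has expectation at most $ND^\pi$. So $D^\pi\ge(N-1)/2$ for every $\pi$, which is the first claim.

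In a scalable MDP we have $N\to\infty$, and the factor contributed by the dynamics in (2) is at least $\sqrt{(N-1)/2}\in\Omega(N^{1/2})$. This is Definition 2 with $k=1/2$. ∎

### B.2 Proof of Proposition 1

**Proof Sketch:** We hide one good action in each of $m$ contexts. Actions influence the state only at rate $\delta\asymp1/D$, so the learner identifies them slowly.

We use the chain rule for relative entropy, Pinsker's inequality $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$, and the bound
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)},\tag{3}$$
which follows from $\log x\le x-1$.

**Construction:** Set
$$m=\Big\lfloor\frac{N-1}{16}\Big\rfloor,\qquad\delta=\frac8D,\qquad\eta=\frac18\sqrt{\frac{mA}{\delta H}}.$$
The hypotheses give $m\ge N/32$, $\delta\le1/2$ and $\eta\le1/4$.

The states are pairs $(i,b)\in\{1,\dots,m\}\times\{0,1\}$, the actions are $1,\dots,A$, and the reward is $b$. An unknown vector $\theta\in\{1,\dots,A\}^m$ lists the good actions. After action $a$ in state $(i,b)$, the next context is uniform and independent of everything else, and the next bit satisfies
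$$\Pr(b'=1)=(1-\delta)b+\delta\big(\tfrac12+\eta\,\mathbf 1\{a=\theta_i\}\big).\tag{4}$$
The bit always flips with a probability in $[\delta/4,3\delta/4]$. All transitions have positive probability, so Assumption 1 holds. We start with $b_0=0$ and $i_0$ uniform.

**Analysis of Rewards:** Taking steady-state expectations in (4) gives $\rho(\pi)=\frac12+\eta\Pr(a=\theta_i)$. Thus the unique optimal policy plays $\theta_i$ in context $i$, and $\rho(\pi^*)=\frac12+\eta$.

For any learner, put $p_t=\Pr(a_t=\theta_{i_t})$. By (4),
$$\mathbb Eb_{t+1}-\mathbb Eb_t=\delta\big(\tfrac12+\eta p_t-\mathbb Eb_t\big).$$
The sum of the left side over $t<H$ is $\mathbb Eb_H\ge0$. Therefore
$$\mathrm{Regret}(H)\ge\eta\sum_{t<H}(1-p_t).\tag{5}$$

**Analysis of $D^{\pi^*}$:** Under $\pi^*$, the bits form a two-state chain independent of the contexts. Fix a target $(j,c)$, and let $f$ and $g$ be the probabilities of flipping out of and into $c$. The bit first equals $c$ after expected time at most $1/g\le4/\delta$. Each later return to $c$ takes expected time $1+f/g\le4$. At each of these visits the context equals $j$ independently with probability $1/m$. Hence
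$$D^{\pi^*}\le\frac4\delta+4m\le\frac D2+\frac{N-1}4\le D.$$

**Analysis of Learning:** We show that the average of $p_t$ over uniform $\theta$ is at most $3/4$. By conditioning on its random seed, we may take the learner to be deterministic.

Fix $t<H$, a context $i$, and all $\theta_j$ with $j\ne i$. Let $Y$ be the history through $b_t$, with $i_t$ omitted. Let $P_a$ be the law of $Y$ when $\theta_i=a$, and let $P_0$ be its law when context $i$ has no good action. Let $E_a$ be the event that the learner, given $Y$, would play $a$ on seeing $i_t=i$. Let $n_a$ count its plays of $a$ in context $i$ before time $t$. Then
$$\sum_{a=1}^AP_0(E_a)=1,\qquad\sum_{a=1}^A\mathbb E_0n_a=\frac tm.$$

The transition rules behind $P_0$ and $P_a$ differ only at the steps counted by $n_a$. At those steps the flip probabilities differ by $\delta\eta$, and each flip probability $q$ has $q(1-q)\ge\delta/8$. The chain rule and (3) give $\mathrm{KL}(P_0\|P_a)\le8\delta\eta^2\,\mathbb E_0n_a$. By Pinsker's inequality and concavity of the square root,
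$$\frac1A\sum_{a=1}^AP_a(E_a)\le\frac1A+\sqrt{\frac{4\delta\eta^2H}{mA}}=\frac1A+\frac14\le\frac34.$$
Since $i_t$ is uniform and independent of $Y$, averaging over $i$ and the other coordinates of $\theta$ proves the claim about $p_t$.

By (5), the regret averaged over $\theta$ and $i_0$ is at least
$$\frac{\eta H}4=\frac1{32}\sqrt{\frac{mADH}{8}}\ge\frac1{512}\sqrt{DNAH}.$$
Some choice of $\theta$ and $i_0$ gives at least this much regret. ∎

### B.3 Proof of Proposition 2

**Proof Sketch:** The state is overwritten in two steps, but one step of memory is enough to give a region an interior.

**Analysis of Mixing:** Every symbol has positive probability under every action. So, under any policy, each state leads to every state in exactly two steps with positive probability. This gives Assumption 1 and the bound on the graph diameter.

The unique optimal policy always plays $0$. Its new symbols are independent, with law $p(0)=1/2$ and $p(z)=1/(2L)$ for $z\ne0$. From any start, the state after two steps has law $p\otimes p$. Thus $\mu^{\pi^*}=p\otimes p$ and $t^{\pi^*}_{\rm mix}(\epsilon)\le2$.

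**Analysis of Scalability:** The parameter $L=1+\nu$ is scaled proportionally, and $|\mathcal S|\to\infty$. The set $\mathcal R_\nu=\{(x,y):x\ne0\}$ is connected through the paths $(1,1)\to(1,x)\to(x,y)$. Its boundary is $\{(x,0):x\ne0\}$. For every $\nu$,
$$\mu^{\pi^*}(\partial\mathcal R_\nu)=\tfrac14<\tfrac12=\mu^{\pi^*}(\mathcal R_\nu),$$
as Definition 1 requires. Note that $|\mathcal R_\nu|/|\partial\mathcal R_\nu|=L+1$.

**Analysis of Diameters:** To reach $(u,v)$, play $v$ when the last symbol is $u$, and play $u$ otherwise. From any state, this succeeds within two steps with probability at least $1/16$, so $D_{\rm JOA}\le32$. Under $\pi^*$, each block of two steps ends at a given target with probability at least $1/(4L^2)$, so $D^{\pi^*}\le8L^2\le8|\mathcal S|$. ∎

### B.4 Proof of Proposition 3

**Proof Sketch:** In each part we find a set that the chain cannot leave quickly, and compare its probability with its steady-state mass.

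Write $t=t^\pi_{\rm mix}(\epsilon)$ and $\mu=\mu^\pi$.

**(a)** Suppose that $r(2t+1)\le w$. Form $r$ disjoint blocks, each of $2t+1$ consecutive layers. One block $B$ has $\mu(B)\le1/r<1-\epsilon$. A chain started in the middle layer of $B$ is still in $B$ at time $t$ with probability one. Its distance from $\mu$ is then at least $1-\mu(B)>\epsilon$, which contradicts the definition of $t$. Hence $r(2t+1)>w$.

**(b)** Start from $\mu$ conditioned on $\mathcal R$. By stationarity, the law at every time is pointwise at most $\mu/\mu(\mathcal R)$. To be outside $\mathcal R$ at time $t$, the chain must visit $\partial\mathcal R$ at one of the times $0,\dots,t-1$. A union bound and the definition of $t$ give
$$1-t\,\frac{\mu(\partial\mathcal R)}{\mu(\mathcal R)}\le\Pr(s_t\in\mathcal R)\le\mu(\mathcal R)+\epsilon.$$
Rearranging proves the claim. ∎
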